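\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,mathtools,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cor}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Ortho}{Ortho}
\DeclareMathOperator{\Soft}{Soft}
\DeclareMathOperator{\Skew}{skew}
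\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[The Cost of Exact Muon]{The Cost of Exact Muon on Matrix Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Running Muon on a manifold means maximizing a linear function over the tangent vectors of spectral norm at most one. In Euclidean space and on the Stiefel and Grassmann manifolds, one polar factor solves this problem, and $O(\log(1/\eps))$ Newton--Schulz steps solve it to accuracy $\eps$. We prove that both facts fail on the fixed-rank manifold, which underlies low-rank adaptation. First, there is no closed form. At rank $r\ge3$, every exact finite algorithm built from arithmetic and spectral decompositions must decompose a matrix of order at least $2^{r-1}$, however many operations it uses. The same obstruction shows that Stiefel manifolds are the only manifolds of matrices with prescribed singular values that avoid an exponential order. Second, there is no analog of Newton--Schulz. We show that the dimension-free cost of accuracy $\eps$ by numerically stable matrix iterations is $\eps^{-\Theta(1)}$. The cause is an instability of the problem itself: at accuracy $1/\operatorname{polylog}(r)$, the best Lipschitz constant of an approximate update, measured in the spectral norm, is $\sqrt r$ up to logarithmic factors. Both obstructions come from a single zero block in the tangent space.
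\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Muon~\cite{jordan,oldnorm} chooses its step through a linear maximization oracle (LMO) over the spectral-norm ball. It is practical because this oracle is cheap. The solution is the polar factor of the gradient, and a few matrix multiplications approximate that factor to high accuracy~\cite{amsel}.

For a parameter constrained to a manifold, the step must also be a tangent vector. Li et al.~\cite{imuon} identify the coupling of these two constraints as one of the two main obstacles to extending Muon. Their intrinsic Muon (iMuon) removes it when the tangent space has suitable structure. On the fixed-rank manifold, the setting of low-rank adaptation (LoRA)~\cite{lora}, they replace the spectral norm of the weight update by a product norm, and note that they know no closed form for the original problem. This leaves two questions.

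\begin{itemize}[leftmargin=0.3in]
\item \textbf{(Q1) Is there a closed form?} Failure of the structural conditions of~\cite{imuon} does not decide this. They also fail on the Stiefel manifold, where an exact formula was found~\cite{solonko} after iterative solvers had been proposed~\cite{modular}.
\item \textbf{(Q2) Is there a fast iteration?} A formula would be unnecessary if some iteration, like Newton--Schulz, reached accuracy $\eps$ in $\operatorname{polylog}(1/\eps)$ matrix operations regardless of the dimension.
\end{itemize}
Existing fixed-rank methods relax or approximate the oracle~\cite{riemannion,imuon,loramuon,tsd}. To our knowledge, no lower bound for it was known.

We answer both questions in the negative. Our main contributions are:

\begin{itemize}[leftmargin=0.3in]
\item \textbf{No closed form (Section~\ref{sec:corner}).} We allow any finite number of arithmetic operations, comparisons, radicals, and eigenvalue or singular value decompositions. For $r\ge3$, an exact algorithm at rank $r$ needs a decomposition of order at least $2^{r-1}$. At the common LoRA rank $16$, our bound is $205{,}920$.
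\item \textbf{Classification (Section~\ref{sec:manifolds}).} The obstruction applies to every manifold of matrices with prescribed singular values other than a Stiefel manifold. It also applies to the spectral sphere and to oblique, flag, and fixed-rank positive semidefinite (PSD) manifolds.
\item \textbf{Instability (Section~\ref{sec:corner}).} For large $r$, every $\eps$-accurate fixed-rank oracle has Lipschitz constant $\exp(\eps^{-\Omega(1)})$ in the spectral norm. In terms of $r$, our bound is sharp up to logarithmic factors.
\item \textbf{Iteration complexity (Section~\ref{sec:complexity}).} The dimension-free cost of accuracy $\eps$ by stable matrix iterations lies between $\Omega(\eps^{-1/42})$ and $O(\eps^{-3/2}\log(1/\eps))$. On the Stiefel manifold it is $O(\log(1/\eps))$, so the two manifolds are exponentially separated.
\end{itemize}

\section{Background and related work}\label{sec:background}

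We write $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms. A \emph{contraction} is a matrix of spectral norm at most one. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{The tangent-space LMO}
For a linear subspace $\T\subseteq\RR^{m\times n}$ and a gradient $G$, the problem is
\begin{equation}\label{eqn:lmo}
h_\T(G)=\max\{\inner{G}{Z}:\ Z\in\T,\ \|Z\|_2\le1\}=\min_{N\in\T^\perp}\|G+N\|_* .
\end{equation}
The second expression follows from norm duality. If $\T$ is the whole space, then the polar factor $\Ortho(G)$ is a maximizer. Let $\M_r$ be the manifold of $m\times n$ matrices of rank $r<\min(m,n)$. At $X=BA$, its tangent vectors are the first-order weight changes $\dot BA+B\dot A$. In singular bases of $X$, these are the matrices whose lower right $(m-r)\times(n-r)$ block vanishes.

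\subsection{Muon on manifolds}
Li et al.~\cite{imuon} reduce~\eqref{eqn:lmo} to a polar factor when $\T$ is invariant under changes of singular values or has a contractive orthogonal projection. This covers the Grassmann manifold and, after scaling by the metric, positive-definite matrices. On the Stiefel manifold, Solonko et al.~\cite{solonko} use norm-preserving dilations~\cite{dkw} to obtain the maximizer
\begin{equation}\label{eqn:stiefel}
Z=\Ortho\bigl(\Skew(GX^\top)\bigr)X .
\end{equation}
On $\M_r$, Riemannion~\cite{riemannion} projects a polar factor back to the tangent space, and iMuon uses a separate constraint for each factor. LoRA-Muon~\cite{loramuon} and LoRA-TSD~\cite{tsd} also derive their updates from~\eqref{eqn:lmo}. On the spectral sphere, Xie et al.~\cite{sso} use bisection.

\subsection{Lower-bound techniques}
Bajaj~\cite{bajaj} used Galois groups to exclude solutions by radicals in geometric optimization. Our exact model is essentially the bounded-degree root computation tree of Bannister et al.~\cite{bannister}. Semidefinite programs with generic constraints have large algebraic degree~\cite{nie}. A large degree alone does not settle (Q1), since even $\|G\|_*$ has exponential degree. We therefore compute monodromy, in the spirit of Harris~\cite{harris}.

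For (Q2), we use the link between operator Lipschitz estimates and Schur multipliers~\cite{peller}. We also use the large multiplier norm of the inner-product sign matrix, which is familiar from communication complexity~\cite{linial}. Our encoding of a computation in a path Laplacian follows the idea of Kitaev's clock construction~\cite{kitaev}.

\section{The corner LMO}\label{sec:corner}

We isolate one family of subspaces and prove both obstructions for it.

\subsection{Formulation}
\begin{definition}\label{def:corner}
The \emph{corner} $\Cor_{q,z}$ is the space of $(q+z)\times(q+z)$ matrices whose lower right $z\times z$ block is zero. A subspace $\T$ \emph{contains} $\Cor_{q,z}$ if there are matrices $U,V$ with orthonormal columns such that $Z\mapsto U^\top ZV$ maps the contractions in $\T$ onto the contractions in $\Cor_{q,z}$.
\end{definition}

In this situation,
\begin{equation}\label{eqn:transfer}
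h_\T(UGV^\top)=h_{\Cor_{q,z}}(G),
\end{equation}
and any solver for $\T$ gives a solver for the corner with the same error. Each corner contains all corners with smaller indices.

\subsection{No closed-form solution}
We adopt a generous meaning of ``closed form.''

\begin{definition}\label{def:closed}
A \emph{closed-form algorithm of order $D$} is a finite program over the real numbers that may use real constants, the four arithmetic operations, comparisons, and radicals of any index. It may also obtain all roots of a polynomial of degree at most $D$ whose coefficients it has computed. Its running time may depend arbitrarily on the input.
\end{definition}

Such an algorithm can solve linear systems and compute QR and Cholesky factors of any size. It can compute eigenvalue, singular value, and polar decompositions of matrices with at most $D$ rows or at most $D$ columns. Thus~\eqref{eqn:stiefel} and all spectral-norm updates in~\cite{imuon} have order at most the matrix size. For $q\ge3$, put
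\[
N_q=2q\binom{q-1}{\lfloor q/2\rfloor-1}\ \ge\ 2^{q-1}.
\]
For example, $N_3=6$, $N_4=24$, $N_8=560$, and $N_{16}=205{,}920$.

\begin{theorem}[No closed form]\label{thm:exact}
Suppose $\T$ contains $\Cor_{q,1}$ with $q\ge3$. Then every closed-form algorithm of order $D<N_q$ fails to compute $h_\T(G)$ on a set of gradients of positive Lebesgue measure. The same holds for computing a maximizer in~\eqref{eqn:lmo}.
\end{theorem}

The proof is given in Appendix~\ref{app:exact}. We exhibit $N_q$ analytic continuations of the optimal value and show that monodromy permutes them in every possible way.

\subsection{Instability of approximate solutions}
We now normalize $\|G\|_2\le1$. Call a contraction $Z\in\Cor_{r,r}$ \emph{$\eps$-optimal} for $G$ if
\[
\inner{G}{Z}\ge h_{\Cor_{r,r}}(G)-\eps r .
\]
The optimal value is at most $2r$, so relative accuracy $\eps/2$ implies $\eps$-optimality. The next theorem allows a solver to switch discontinuously among several maps.

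\begin{theorem}[Instability]\label{thm:lip}
There are absolute constants $c,w_0>0$ with the following property. Let $w\ge w_0$ be an integer, $r\ge13(w+1)2^w$, and $\eps\le cw^{-42}$. Let $\Phi_1,\dots,\Phi_K$ map $2r\times2r$ contractions to contractions and be $L$-Lipschitz in the spectral norm, with $L\ge1$. Suppose that for every contraction $G$, some $\Phi_k(G)$ is $\eps$-optimal. Then
\[
L\sqrt{\log(2K)}\ \ge\ c\,2^{w/2}/w .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:lip}.

\begin{remark}[Sharpness]
Take $K=1$ and the largest admissible $w$. Then accuracy $\eps=c(\log r)^{-42}$ forces $L\ge c\sqrt r/(\log r)^{3/2}$. Conversely, the Frobenius projection of $G/\eps$ onto the feasible set maximizes $\inner GZ-\frac\eps2\|Z\|_F^2$. It is therefore $\eps$-optimal, and it has $L\le\sqrt{2r}/\eps$.
\end{remark}

\section{Application to matrix manifolds}\label{sec:manifolds}

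Throughout this section, manifolds carry the metric inherited from the ambient matrix space.

\textbf{Fixed-rank manifold.} Restriction to a submatrix shows that every tangent space of $\M_r$ contains $\Cor_{r,z}$ for $z\le\min(m,n)-r$. Hence we obtain the following.

\begin{corollary}[Fixed-rank manifold]\label{cor:rank}
Let $3\le r<\min(m,n)$. At no point of $\M_r$ does~\eqref{eqn:lmo} have a closed form of order less than $N_r$. If $\min(m,n)\ge2r$, then Theorem~\ref{thm:lip} also applies at every point.
\end{corollary}

\textbf{Prescribed singular values.} For $m\ge n$, the $m\times n$ matrices with a given list of singular values form an orbit of $O(m)\times O(n)$. If all $n$ values are equal and positive, this orbit is a scaled Stiefel manifold.

\begin{corollary}[Classification of orbits]\label{cor:orbits}
Let $\M$ be such an orbit, of rank $\rho\ge12$. Either $\M$ is a scaled Stiefel manifold and one polar factor solves~\eqref{eqn:lmo}, or at every point of $\M$ each closed form has order at least $N_{\lfloor\rho/4\rfloor}$.
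\end{corollary}

\textbf{Other manifolds.} Corners occur in many other tangent spaces.

\begin{proposition}\label{prop:table}
Each tangent space below contains the indicated corner.
\begin{center}\upshape\small
\begin{tabular}{lll}
\toprule
Manifold ($m\ge n$) & Point & Corner\\
\midrule
Spectral sphere in $\RR^{m\times n}$ & simple top singular value & $\Cor_{n-1,1}$\\
Frobenius sphere in $\RR^{m\times n}$ & rank one & $\Cor_{n-1,1}$\\
Oblique manifold (unit columns) & orthonormal columns & $\Cor_{\lfloor(n-1)/2\rfloor,1}$\\
$n\times n$ PSD matrices of rank $r$ & any & $\Cor_{\lfloor r/2\rfloor,\lfloor(n-r)/2\rfloor}$\\
Flag manifold with three blocks of size $\ge q$ & any & $\Cor_{q,\lfloor q/2\rfloor}$\\
\bottomrule
\end{tabular}
\end{center}
\end{proposition}

Here a flag manifold is the set of symmetric matrices with prescribed eigenvalues, and its blocks are the eigenspaces. With only two blocks it is a Grassmann manifold, where a closed form exists. Corollary~\ref{cor:orbits} and Proposition~\ref{prop:table} are proved in Appendix~\ref{app:manifolds}.

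\section{Iteration complexity}\label{sec:complexity}

We next turn instability into a lower bound on work.

\begin{definition}\label{def:iter}
A \emph{stable matrix iteration} with $T\ge1$ steps and $b\ge1$ bits starts from $G$ and produces one new matrix per step. At each step it selects one of at most $2^b$ instructions and applies it to the matrices produced so far. The selection may be an arbitrary function of $G$. The list of instructions may depend on $r$, $\eps$, the point of the manifold, and earlier selections. Each instruction is $2^b$-Lipschitz in the spectral norm on arguments of norm at most $2^b$. Every matrix produced has norm at most $2^b$. The \emph{cost} of the iteration is $bT$.
\end{definition}

Arithmetic on matrices is exact in this model, and intermediate matrices may have any size. The parameter $b$ bounds the dynamic range and the precision of adaptively chosen scalars. Up to a constant factor in $b$, the model includes sums, products, transposes, block operations, and inverses of norm at most $2^b$. It also includes the smoothed polar factor
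\[
\Soft(M)=M(I+M^\top M)^{-1/2},
\]
which is $(1+R^2)$-Lipschitz on the ball of radius $R$. Line searches and stopping tests are charged only for the bits that they return.

In Euclidean space, the Newton--Schulz step $Z\mapsto\frac32Z-\frac12ZZ^\top Z$ preserves contractions. In $O(\log(1/\eps))$ steps it sends all singular values in $[\eps,1]$ into $[1-\eps,1]$. Its cost is therefore $O(\log(1/\eps))$. It also preserves skew symmetry, so by~\eqref{eqn:stiefel} the same cost gives error $\eps r$ on the Stiefel manifold of $r$-frames.

\begin{theorem}[Cost of the fixed-rank LMO]\label{thm:cost}
Let $0<\eps\le1/2$.
\begin{enumerate}
\item[(i)] Every stable matrix iteration that returns an $\eps$-optimal $Z\in\Cor_{r,r}$ for all contractions $G$ has cost at least $c\min\{\eps^{-1/42},\log r\}$.
\item[(ii)] For every $r$, there is such an iteration with $T=O(\eps^{-3/2})$ and $b=O(\log(1/\eps))$. It uses only linear operations, products, and $\Soft$.
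\end{enumerate}
In particular, the optimal cost, maximized over $r$, is $\eps^{-\Theta(1)}$.
\end{theorem}

The proof is given in Appendix~\ref{app:cost}. Part (ii) applies on $\M_r$ after thin QR factorizations of the two off-diagonal gradient blocks, which reduce the problem to a corner.

\begin{remark}[Constant accuracy is cheap]
Let $P$ be the orthogonal projection onto a corner. Its norm on spectral-norm space is at most $2/\sqrt3$, the classical bound for $2\times2$ block triangular truncation~\cite{angelos}. Also $\inner{G}{P\Ortho(PG)}=\|PG\|_*\ge h(G)$. So the Riemannion direction, scaled by $\sqrt3/2$, is feasible and attains at least $86\%$ of the optimum. Theorem~\ref{thm:cost} describes the price of the remainder.
\end{remark}

\section{Conclusion}

The coupling between the tangent space and the spectral norm cannot be removed on the fixed-rank manifold. An exact solution requires decompositions of exponential order, and stable dimension-free iterations require a power of $1/\eps$. Among manifolds with prescribed singular values, the Stiefel formula is an isolated exception. Hence a fixed-rank optimizer that is as cheap as Muon must change the norm, as iMuon does, or accept an approximate oracle. The optimal exponent in Theorem~\ref{thm:cost} remains open. Appendix~\ref{app:limits} discusses the scope of the results.

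\appendix

\section{Limitations}\label{app:limits}

Theorem~\ref{thm:exact} concerns exact solutions. It does not by itself imply that approximation is hard, and on spheres a one-dimensional search remains available. It also does not exclude formulas for restricted classes of gradients.

The polynomial lower bound in Theorem~\ref{thm:cost} uses a rank that is exponential in the bound. It rules out dimension-free polylogarithmic cost, but not cost $\operatorname{polylog}(r/\eps)$. Interior-point methods, for example, solve~\eqref{eqn:lmo} in time polynomial in $r$ and $\log(1/\eps)$. Definition~\ref{def:iter} excludes steps that are not Lipschitz, such as extracting individual eigenvectors at nearly repeated eigenvalues. We have not optimized the exponent $1/42$. Finally, we make no claim that a more accurate oracle improves training.

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

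A \emph{section} of a group is a quotient of a subgroup. We write $\mathfrak S_N$ and $\mathfrak A_N$ for the symmetric and alternating groups. The first lemma is a form of the Abel--Ruffini argument that tolerates errors on a null set.

\begin{lemma}\label{lem:galois}
Let $h:\RR^M\to\RR$ be continuous and semialgebraic, and suppose a closed-form algorithm of order $D$ computes it almost everywhere. Let $y$ be coordinates on a linear subspace, and let $O$ be a ball in that subspace on which $h$ is real analytic. Then for $N>\max(D,4)$, the Galois group over $\CC(y)$ of the minimal polynomial of $h|_O$ has no section $\mathfrak A_N$.
\end{lemma}

\begin{proof}
Let $\FF\subset\CC$ be a countable algebraically closed field containing the constants of the algorithm and the coefficients that define $h$ and $O$. Consider $g(y,v,t)=h(y+tv)$ for $y\in O$, $v\in\RR^M$, and $t>0$. By semialgebraic cell decomposition~\cite{bcr}, there is a connected open cell
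\[
\{(y,v,t):\ (y,v)\in O',\ 0<t<t_0(y,v)\}
\]
on which $g$ is analytic. On this cell, $\Pi(y,v,t,g)=0$ for an irreducible polynomial $\Pi$ over $\FF$.

The map $(y,v,t)\mapsto y+tv$ is a submersion. Hence the cell has a point whose coordinates are algebraically independent over $\FF$ and at which the algorithm is correct. The computation at this point places a root of $\Pi$ in a finite tower of Galois extensions of $\FF(y,v,t)$. The group of each extension is cyclic or a subgroup of $\mathfrak S_D$. The compositum of the conjugates of this tower is a tower of the same kind. A simple section of a group is a section of one of the factors in any subnormal series. Therefore the Galois group of $\Pi$ has no section $\mathfrak A_N$.

By continuity, $\Pi(y,v,0,h(y))=0$. The polynomial $\Pi|_{t=0}$ is nonzero because $\Pi$ is irreducible. Extend the valuation at $t=0$ to the splitting field of $\Pi$. By Gauss's lemma, the residue field contains all roots of $\Pi|_{t=0}$. It is Galois over $\FF(y,v)$, with group a quotient of the decomposition group~\cite[Ch.~II, \S9]{neukirch}. So the Galois group of $h(y)$ over $\FF(y,v)$ has no section $\mathfrak A_N$. Enlarging $\FF$ to $\CC$ replaces this group by a section, and removing the independent variables $v$ does not change it.
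\end{proof}

The function $h_\T$ is continuous and semialgebraic, and a maximizer determines its value. By Lemma~\ref{lem:galois} and~\eqref{eqn:transfer}, it suffices to find a section $\mathfrak S_{N_q}$ for $h_{\Cor_{q,1}}$ on one linear family of gradients. We use the arrowhead matrices, with parameters $b,d\in\RR^q$:
\[
A(\lambda)=\begin{pmatrix}\diag(d)&b\\ b^\top&\lambda\end{pmatrix},
\qquad h(b,d):=h_{\Cor_{q,1}}(A(0))=\min_{\lambda\in\RR}\|A(\lambda)\|_* .
\]
When the $d_i$ are distinct and the $b_i$ are nonzero, the eigenvalues of $A(\lambda)$ are the solutions of
\[
\lambda=R(x):=x-\sum_{i=1}^q\frac{b_i^2}{x-d_i}.
\]
A simple eigenvalue $x$ has derivative $1/R'(x)$ with respect to $\lambda$. These derivatives sum to one, since $\tr A(\lambda)=\lambda+\sum_id_i$. For complex parameters, we consider a value of $\lambda$ and a set $I$ of eigenvalues with
\begin{equation}\label{eqn:stat}
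\sum_{x\in I}\frac1{R'(x)}=\frac12,
\qquad\text{and assign them the value}\qquad
2\sum_{x\in I}x-\lambda-\sum_id_i .
\end{equation}
Suppose that everything is real, no eigenvalue vanishes, and $I$ is the set of positive eigenvalues. Then~\eqref{eqn:stat} says that the convex function $\|A(\lambda)\|_*$ is stationary, so the value is $h(b,d)$. In general, replacing $I$ by its complement preserves the equation and negates the value. Implicit constants in the next four steps may depend on $q$.

\medskip\noindent\emph{Step 1: Branches at weak coupling.}
Put $\gamma_l=\min_{i\ne l}|d_i-d_l|$ and $\gamma=\min_l\gamma_l$. For a small $\delta=\delta(q)$, define
\[
\cU_l=\{(b,d)\in\CC^{2q}:\ \max_i|b_i|^2<\delta^2\gamma_l\gamma\},\qquad \cU=\bigcap_l\cU_l .
\]
The set $\cU$ is connected, since it retracts onto the set of distinct $q$-tuples $d$ with $b=0$. A \emph{label} is a triple $\omega=(l,\sigma,s)$ consisting of a \emph{head} $l\in\{1,\dots,q\}$, a sign $\sigma$, and signs $s=(s_i)_{i\ne l}$. We construct a solution of~\eqref{eqn:stat} on $\cU_l$ for each label with head $l$.

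Write $x=d_l+b_ly$ with $\frac12\le|y|\le2$, and set
\begin{equation}\label{eqn:lambda}
\lambda=R(x)=d_l+b_l(y-y^{-1})-\sum_{i\ne l}\frac{b_i^2}{x-d_i}=d_l+O(\delta\gamma_l).
\end{equation}
For $i\ne l$, we look for an eigenvalue $x_i=d_i+b_i^2u_i$. For $|u_i|\le2/|d_i-d_l|$, the equation $R(x_i)=\lambda$ reads
\[
\frac1{u_i}=x_i-\lambda-\sum_{j\ne i}\frac{b_j^2}{x_i-d_j}=(d_i-d_l)(1+O(\delta)).
\]
By Rouch\'e's theorem, it has a unique solution in this disc, which is holomorphic in $(y,b,d)$. Substitution into $R'$ gives
\[
\frac1{R'(x_i)}=O(\delta^2),\qquad \frac1{R'(x)}=\frac{y^2}{1+y^2}+O(\delta^2)\quad\text{for }|y-\sigma|\le\tfrac14 .
\]
Take $I=\{x\}\cup\{x_i:s_i=+1\}$. By Rouch\'e's theorem again,~\eqref{eqn:stat} has a unique solution with $|y-\sigma|<\frac14$, and $y=\sigma+O(\delta^2)$. Its value $h_\omega$ is holomorphic on $\cU_l$, including where some $b_i$ vanish. For fixed $d$,
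\[
h_\omega=\sum_{i\ne l}s_id_i+2\sigma b_l+O(|b|^2).
\]
In particular, distinct labels give distinct functions. By~\eqref{eqn:lambda}, the one remaining eigenvalue is $d_l+b_l(-\sigma+O(\delta^2))$. Taking complements therefore gives $h_{-\omega}=-h_\omega$, where $-\omega=(l,-\sigma,-s)$.

Let $\Omega$ be the set of labels in which exactly $\lfloor q/2\rfloor-1$ of the $s_i$ are positive. Then $|\Omega|=N_q$ and $\Omega\cap(-\Omega)=\emptyset$. Fix $\omega_0=(l,+1,s)\in\Omega$. Consider real points of $\cU$ with $|d_l|<b_l/2$ and $s_id_i>1$ for $i\ne l$, and with $b$ small. There the solution is real by uniqueness, and $I$ is the set of positive eigenvalues. So $h=h_{\omega_0}$ on a real open set.

\medskip\noindent\emph{Step 2: A path to a collision.}
Fix $i\ne j$ and signs $\sigma,\sigma'$. Call the other indices \emph{spectators}. Put
\[
d_i=-1,\quad d_j=1,\quad b_i=\sigma\beta,\quad b_j=-\sigma'\beta,\qquad
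R_\beta(x)=x-\frac{\beta^2}{x+1}-\frac{\beta^2}{x-1}.
\]
Let $\beta$ run from a small $\beta_0>0$ to $\beta_*=1/\sqrt2$. For each spectator $l$, put $d_l=lS$ and $b_l^2=\tau\,2^lR_{\beta_*}(d_l)^2$. We first choose $S$ large and then $\tau>0$ small.

The path starts in $\cU$. For $|\beta|<1$, it stays in $\cU_l$ for each spectator $l$, because $\gamma=2$ and $\gamma_l\ge S-1$. Thus branches with a spectator head are unchanged by every loop in this disc.

Now consider labels with head $i$ or $j$. By the symmetry $\omega\mapsto-\omega$, it suffices to treat those in which the other of these two indices has sign $-1$. Let $J$ be the set of spectators with sign $+1$. For bounded $\lambda=R(x)$, the eigenvalue near a spectator $d_l$ is $d_l+b_l^2u_l$, where $1/u_l=R_\beta(d_l)-R_\beta(x)+O(\tau)$. Hence~\eqref{eqn:stat} becomes
\begin{equation}\label{eqn:fold}
F_J(x,\beta,\tau):=\frac1{R'(x)}-\frac12+\tau\sum_{l\in J}\frac{2^lR_{\beta_*}(d_l)^2}{(R_\beta(d_l)-R_\beta(x))^2}+O(\tau^2)=0 .
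\end{equation}
At $\tau=0$ this is $R_\beta'(x)=2$, whose solutions satisfy
\[
x^2=1+\beta^2\pm\beta\sqrt{4+\beta^2}.
\]
At these solutions $|R_\beta(x)|\le3$, so for large $S$ the function $F_J$ is holomorphic near them. For $\beta_0\le\beta<\beta_*$, there are four simple real roots. The two inner roots start near $-1+\beta_0=d_i+\sigma b_i$ and $1-\beta_0=d_j+\sigma'b_j$. They correspond to labels with head and sign $(i,\sigma)$ and $(j,\sigma')$. At $\beta_*$ they collide at $0$, while the outer roots $\pm\sqrt3$ remain simple.

\medskip\noindent\emph{Step 3: Separating the collisions.}
Near the collision,
\[
F_J(x,\beta,0)=-\tfrac12(\beta^2-\tfrac12)-\tfrac34x^2+O\bigl((|\beta^2-\tfrac12|+|x|^2)^2\bigr).
\]
Apply the implicit function theorem to $F_J=\partial_xF_J=0$, together with Weierstrass preparation. For small $\tau$, the two inner roots have exactly one branch point $\beta_J$ in a fixed small disc around $\beta_*$, and it is of square-root type. Since $R_\beta(0)=0$, differentiating~\eqref{eqn:fold} in $\tau$ gives
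\[
\beta_J^2=\beta_\emptyset^2+2\tau\sum_{l\in J}2^l+O(\tau^2).
\]
Distinct sets have distinct binary sums. So for small $\tau>0$, the points $\beta_J$ are distinct.

Follow the real path to the boundary of the disc, wind once around a single $\beta_J$ and around none of the others, and return. All tracked roots are simple along this loop, so every $h_\omega$ continues along it as a germ in $(b,d)$. The loop exchanges the two inner labels for $J$, exchanges their negatives, and fixes every other label.

\medskip\noindent\emph{Step 4: The group.}
Call two labels \emph{adjacent} if one is obtained from the other by moving the head from $i$ to $j\ne i$, moving the sign at $j$ to $i$, and choosing the head sign freely. Since $\Omega\cap(-\Omega)=\emptyset$, Steps 2 and 3 realize the transposition of every adjacent pair in $\Omega$. The adjacency graph on $\Omega$ is connected, because exchanges with one marked object generate all rearrangements. These transpositions therefore generate $\mathfrak S_{N_q}$.

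It follows that all $h_\omega$ with $\omega\in\Omega$ are conjugates of the algebraic function $h_{\omega_0}$. Continuation along each loop is an automorphism, over $\CC(b,d)$, of the field that they generate. Thus $\mathfrak S_{N_q}$ is a section of the Galois group of $h_{\omega_0}$. Since $N_q\ge6$, Lemma~\ref{lem:galois} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lip}}\label{app:lip}

We construct gradients for which every accurate oracle must approximately multiply a random matrix, entry by entry, by a fixed matrix of signs. A map with a small spectral Lipschitz constant cannot do this.

Put $\ell=2w+1$, $\theta=1/(5376\,\ell^3)$, and $p_k=\theta^{2k}$ for $0\le k\le6$. Define
\[
P=\diag(p_0I_{w+1},\dots,p_6I_{w+1}),\qquad \cL Y=PY+YP,\qquad \|Y\|_\cL^2=\inner{Y}{\cL Y}.
\]
Number the coordinates of the first diagonal block by $0,\dots,w$, and let $E=e_0e_0^\top$, of the same size as $P$.

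\begin{lemma}[Computing an inner product]\label{lem:gadget}
For $a,b\in\{0,1\}^w$, there are full-rank matrices $U_a,V_b\in\RR^{7(w+1)\times(w+1)}$, depending only on $a$ and only on $b$ respectively, with the following property. The maximizer $Y^{ab}$ of $\inner EY-\frac12\|Y\|_\cL^2$ subject to $U_a^\top YV_b=0$ satisfies
\[
-(-1)^{a\cdot b}\,Y^{ab}_{ww}\ge\frac1{4\ell},\qquad \|Y^{ab}\|_\cL^2\le\frac12,\qquad \|Y^{ab}\|_F^2\le Cw^{36}.
\]
\end{lemma}

\begin{proof}
Index the bits by $0,\dots,w-1$, and put $b_w=0$. Form a signed graph on the pairs $(u,v)\in\{0,\dots,w\}^2$ as follows.
\begin{itemize}
\item If $u\equiv v\pmod2$ and $u<w$, join $(u,v)$ to $(u+1,v)$ with sign $(-1)^{a_ub_v}$.
\item If $u\not\equiv v\pmod2$ and $v<w$, join $(u,v)$ to $(u,v+1)$ with sign $+1$.
\end{itemize}
The component of $(0,0)$ is the path $(0,0),(1,0),(1,1),\dots,(w,w)$. It has $\ell$ vertices, and its signs multiply to $(-1)^{a\cdot b}$. With $\mu=(2\ell)^{-2}$, define a self-adjoint operator $\cH$ on $(w+1)\times(w+1)$ matrices by
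\[
\inner{\Lambda}{\cH\Lambda}=\mu\|\Lambda\|_F^2+\sum_{\text{edges }\{x,x'\}}\bigl(\Lambda_{x'}-\operatorname{sign}(x,x')\Lambda_x\bigr)^2 .
\]

\emph{Step 1: The inverse of $\cH$.}
A diagonal change of signs turns $\cH$ on the path into $\Delta+\mu I$, where $\Delta$ is the ordinary path Laplacian. The first column $(g_1,\dots,g_\ell)$ of $(\Delta+\mu I)^{-1}$ is nonnegative. Summing its defining equations gives $\mu\sum_ig_i=1$ and $g_j-g_{j+1}=\mu\sum_{i>j}g_i\in[0,1]$. The mean of the $g_i$ is $4\ell$, so $g_\ell\ge3\ell$. Thus
\begin{equation}\label{eqn:green}
(-1)^{a\cdot b}\,[\cH^{-1}(e_0e_0^\top)]_{ww}\ge3\ell .
\end{equation}

\emph{Step 2: Separating $a$ from $b$.}
We have $\inner{\Lambda}{\cH\Lambda}=\sum_{k=0}^6\|\alpha_k\Lambda\beta_k^\top\|_F^2$ for the following seven pairs.
\begin{itemize}
\item The first pair is $\alpha_0=\beta_0=(2\ell)^{-1/2}I$.
\item For each parity $\pi$ and bit $x$, let $\alpha$ have rows $e_{u+1}-(-1)^{a_ux}e_u$ for $u\equiv\pi$, $u<w$. Let $\beta$ have rows $e_v$ for $v\equiv\pi$ with $b_v=x$.
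\item For each parity $\pi$, let $\alpha$ have rows $e_u$ for $u\not\equiv\pi$. Let $\beta$ have rows $e_{v+1}-e_v$ for $v\equiv\pi$, $v<w$.
\end{itemize}
Pad these matrices with zero rows to make them square. Each has rows with disjoint supports and norm at most $\sqrt2$. The $\alpha_k$ depend only on $a$, and the $\beta_k$ only on $b$.

Let $U_a$ stack the blocks $p_k^{1/4}\alpha_k$, and let $V_b$ stack the blocks $p_k^{1/4}\beta_k$. Both have full rank because of the block $k=0$. Then
\[
\widetilde\cH\Lambda:=2U_a^\top\cL^{-1}(U_a\Lambda V_b^\top)V_b
=\sum_{k,k'=0}^6\frac{2\sqrt{p_kp_{k'}}}{p_k+p_{k'}}\;\alpha_k^\top\alpha_k\,\Lambda\,\beta_{k'}^\top\beta_{k'} .
\]
The terms with $k=k'$ sum to $\cH\Lambda$. Each of the other $42$ terms is a PSD operator of norm at most $8\theta$. Hence $\mu I\preceq\cH\preceq\widetilde\cH\preceq\cH+336\,\theta I$, and
\begin{equation}\label{eqn:pert}
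\|\widetilde\cH^{-1}-\cH^{-1}\|\le336\,\theta\mu^{-2}=\ell .
\end{equation}

\emph{Step 3: The maximizer.}
By Lagrange multipliers, $Y^{ab}=\cL^{-1}(E-U_a\Lambda V_b^\top)$. Since $\cL^{-1}E=E/2$, the constraint gives $\Lambda=\widetilde\cH^{-1}(e_0e_0^\top)/(2\ell)$. Also $Y^{ab}_{ww}=-\Lambda_{ww}/(4\ell)$. The first claim now follows from~\eqref{eqn:green} and~\eqref{eqn:pert}. Finally, $Y^{ab}$ is the $\cL$-orthogonal projection of $E/2$ onto the constraint space. So $\|Y^{ab}\|_\cL^2\le\frac12$ and $\|Y^{ab}\|_F^2\le1/(4p_6)\le Cw^{36}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
\emph{Step 1: The instances.}
Let $n$ be the largest multiple of $2^w$ with $13(w+1)n\le r$. Then $n\ge2^w$ and $r\le26(w+1)n$. List strings $a(1),\dots,a(n)\in\{0,1\}^w$ so that each string occurs equally often. The sign matrix
\[
W_{ij}=-(-1)^{a(i)\cdot a(j)}
\]
is, up to order, the Kronecker product of a Hadamard matrix and an all-ones matrix. Hence $\|W\|_2=n2^{-w/2}$.

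Put $\mathbf U=\bigoplus_iU_{a(i)}$, $\mathbf V=\bigoplus_jV_{a(j)}$, and $\mathbf P=I_n\otimes P$. Extend $\cL$ by $\cL Y=\mathbf PY+Y\mathbf P$. Consider the subspace
\[
\T=\left\{Z=\begin{pmatrix}Z_{11}&Y\\ Z_{21}&Z_{22}\end{pmatrix}:\ \mathbf U^\top Y\mathbf V=0\right\}.
\]
After orthogonal changes of basis, it is $\Cor_{13z,z}$ with $z=(w+1)n$. So $\Cor_{r,r}$ contains it, and we may regard the $\Phi_k$ as oracles for $\T$ with error $\eps r$. Extend them to all matrices by composing with the radial retraction $G\mapsto G/\max(1,\|G\|_2)$. The extensions are $2L$-Lipschitz.

Let $\Gamma\in\RR^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries. For a small absolute constant $c_1$, set
\[
t^2=c_1w^{-39},\qquad
G(\Gamma)=\frac12\begin{pmatrix}\mathbf P&t\,\Gamma\otimes E\\0&\mathbf P\end{pmatrix},\qquad
Y_*=\bigl(\Gamma_{ij}Y^{a(i)a(j)}\bigr)_{i,j\le n}.
\]
The constraint and $\cL$ decouple over the blocks $(i,j)$. Hence $Y_*$ maximizes $\inner{\Gamma\otimes E}{Y}-\frac12\|Y\|_\cL^2$ subject to $\mathbf U^\top Y\mathbf V=0$.

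For unit vectors $x,y$, the variable $x^\top Y_*y$ is centered Gaussian with variance at most $Cw^{36}/n$. The matrix $Y_*$ has order $7(w+1)n$. The standard net argument and chi-square concentration~\cite{vershynin} show that the event
\[
\mathcal E=\bigl\{\|\Gamma\|_2\le C,\quad n/2\le\|\Gamma\|_F^2\le2n,\quad \|Y_*\|_2^2\le Cw^{37}\bigr\}
\]
has probability at least $1-Ce^{-n}$. On $\mathcal E$, for large $w$, both $G(\Gamma)$ and $tY_*$ are contractions, and $\|Y_*\|_\cL^2\le n$.

\medskip\noindent\emph{Step 2: Accurate solutions are close to $tY_*$.}
Fix $\Gamma\in\mathcal E$ and write $G=G(\Gamma)$. If $Z\in\T$ is a contraction, then
\[
Z_{11}+Z_{11}^\top\preceq I+Z_{11}Z_{11}^\top\preceq2I-YY^\top,
\]
and likewise $Z_{22}+Z_{22}^\top\preceq2I-Y^\top Y$. Therefore
\begin{align*}
2\inner GZ&\le2\tr\mathbf P+t\inner{\Gamma\otimes E}{Y}-\tfrac12\|Y\|_\cL^2\\
&=2\tr\mathbf P+\tfrac12t^2\|Y_*\|_\cL^2-\tfrac12\|Y-tY_*\|_\cL^2 .
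\end{align*}
For a lower bound on the optimum, use the orthogonal matrix
\[
\begin{pmatrix}(I-t^2Y_*Y_*^\top)^{1/2}&tY_*\\-tY_*^\top&(I-t^2Y_*^\top Y_*)^{1/2}\end{pmatrix}\in\T .
\]
Since $\sqrt{1-x}\ge1-x/2-x^2/2$ on $[0,1]$, it gives
\[
2h_\T(G)\ge2\tr\mathbf P+\tfrac12t^2\|Y_*\|_\cL^2-\tfrac12t^4\|Y_*\|_2^2\|Y_*\|_\cL^2 .
\]
Thus every feasible $Z$ with error at most $\eps r$ satisfies
\begin{equation}\label{eqn:close}
\|Y-tY_*\|_\cL^2\le4\eps r+Ct^4w^{37}n\le\frac{t^2n}{256\,\ell^2}.
\end{equation}
The last inequality holds if we first take $c_1$ small and then require $\eps\le cw^{-42}$ with $c$ small.

\medskip\noindent\emph{Step 3: A large correlation.}
Let $F_k(\Gamma)$ be the $n\times n$ submatrix of $\Phi_k(G(\Gamma))$ formed by the entry $(w,w)$ of each block $(i,j)$ of $Y$. It is a contraction, and $F_k$ is $tL$-Lipschitz in the spectral norm. Let $F_*$ be the corresponding submatrix of $Y_*$. Write $\bar\Gamma$ for the projection of $\Gamma$ onto the Frobenius ball of radius $\sqrt{2n}$, and $\circ$ for the entrywise product. Define
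\[
\psi_k(\Gamma)=\inner{F_k(\Gamma)}{W\circ\bar\Gamma},\qquad\text{so that}\qquad|\psi_k|\le2n .
\]
On $\mathcal E$ we have $\bar\Gamma=\Gamma$, and Lemma~\ref{lem:gadget} gives $\inner{F_*}{W\circ\Gamma}\ge n/(8\ell)$. The operator $\cL$ acts entrywise, with weight $2$ on the selected entries. By~\eqref{eqn:close}, some $k$ has $\|F_k-tF_*\|_F^2\le t^2n/(512\,\ell^2)$. For this $k$, Cauchy--Schwarz gives $\psi_k\ge tn/(16\ell)$. Since $n\ge2^w$, the complement of $\mathcal E$ is negligible for large $w$, and
\begin{equation}\label{eqn:large}
\EE\max_k\psi_k\ge\frac{tn}{20\,\ell}.
\end{equation}

\medskip\noindent\emph{Step 4: Lipschitz maps have small correlation.}
Fix $F=F_k$. At a point of differentiability, let $\mathrm dF$ be its derivative and put $M_{ij}=\partial F_{ij}/\partial\Gamma_{ij}$. Averaging over independent diagonal sign matrices $D,D'$ gives
\[
M\circ W=\EE_{D,D'}\;D\,\mathrm dF[DWD']\,D' .
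\]
Hence $\|M\circ W\|_2\le tL\|W\|_2$. The sum of the entries of an $n\times n$ matrix is at most $n$ times its spectral norm. So Gaussian integration by parts yields
\[
\EE\inner{F(\Gamma)}{W\circ\Gamma}=\frac1n\,\EE\sum_{i,j}W_{ij}M_{ij}\le tLn2^{-w/2}.
\]
Replacing $\Gamma$ by $\bar\Gamma$ in the second argument changes this expectation by at most $n\Pr(\mathcal E^c)^{1/2}\le1$.

We have $\|W\circ\bar\Gamma\|_*\le2n$ and $\|F\|_F\le\sqrt n$. So each $\psi_k$ is $(2tLn+\sqrt n)$-Lipschitz in the Frobenius norm. Gaussian concentration and the maximal inequality for sub-Gaussian variables give
\[
\EE\max_k\psi_k\le tLn2^{-w/2}+1+(2tL\sqrt n+1)\sqrt{2\log K}\le CtLn2^{-w/2}\sqrt{\log(2K)} .
\]
Here we used $L\ge1$, $t\sqrt n\ge1$, and $\sqrt n\le n2^{-w/2}$. Comparison with~\eqref{eqn:large} proves the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:orbits} and Proposition~\ref{prop:table}}\label{app:manifolds}

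In each case we select rows and columns on which every tangent vector has the required zero block. We then extend each contraction $Z'$ in the corner to a tangent contraction.

\emph{Orbits.} The Stiefel case is~\eqref{eqn:stiefel}. Otherwise, take $X$ diagonal with decreasing entries, and group the indices $1,\dots,\rho$ by equal singular values. A matrix $N$ is normal to the orbit exactly when $NX^\top$ and $X^\top N$ are symmetric. Hence $Z$ is tangent exactly when its diagonal block on each group is skew-symmetric and $Z_{ij}=0$ for $i,j>\rho$.

Let $q=\lfloor\rho/4\rfloor$. If $\rho<n$, put $o=n$. If $\rho=n$, choose $o$ in a smallest group, which has at most $n/2$ elements. Choose disjoint $q$-element sets $I,J\subseteq\{1,\dots,\rho\}$ that avoid the group of $o$, if it has one. Select rows $I\cup\{o\}$ and columns $J\cup\{o\}$. Every tangent vector has $Z_{oo}=0$. Given $Z'$, place it in these rows and columns, and place $-(Z'_{IJ})^\top$ in rows $J$ and columns $I$. The result is tangent. Its two pieces use disjoint rows and disjoint columns, so it is a contraction. Theorem~\ref{thm:exact} now applies.

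\emph{Spheres.} At the stated points, the only constraint is $u_1^\top Zv_1=0$, where $(u_1,v_1)$ is the leading singular pair. Work in singular bases and extend by zero.

\emph{Oblique manifold.} After a rotation, the constraints are $Z_{jj}=0$ for all $j$. Select rows $I\cup\{n\}$ and columns $J\cup\{n\}$, with $I,J\subseteq\{1,\dots,n-1\}$ disjoint. Extend by zero.

\emph{PSD and flag manifolds.} Work in an eigenbasis. Tangent vectors are the symmetric matrices that vanish on the kernel block in the PSD case, and on every diagonal block in the flag case. Select rows $I\cup I_0$ and columns $J\cup J_0$, with all four sets disjoint. In the PSD case, take $I,J$ in the range and $I_0,J_0$ in the kernel. In the flag case, take $I$ in the first block, $J$ in the second, and $I_0,J_0$ in the third. Placing $Z'$ in the selected positions and adding its transpose gives a tangent vector of the same norm. \qed

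\subsection{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

\emph{Part (i).} There are at most $K=2^{bT}$ sequences of selections. Fix one. After each instruction, insert the radial retraction onto the ball of radius $2^b$, and retract the output onto the unit ball. These retractions are $2$-Lipschitz and do not change any actual run. The resulting map is defined on all contractions and has Lipschitz constant at most $L=2^{(b+1)T+1}$.

Take $w=\lfloor c\min\{\eps^{-1/42},\log r\}\rfloor$ with $c$ small. If $w\ge w_0$, Theorem~\ref{thm:lip} gives $CbT\ge w/2-\log_2w-C$. This proves the claim for large $w$. For bounded $w$, it follows from $bT\ge1$.

\medskip\noindent\emph{Part (ii).} We apply accelerated dual averaging~\cite{nesterov,tseng} to a penalized problem and then round. On $2r\times2r$ contractions, define
\[
g(Z)=\inner GZ-\eps^{-2}\|Z_{22}\|_F^2,\qquad \phi(Z)=2r-\tr(I-Z^\top Z)^{1/2}.
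\]
The function $g$ is concave and $2\eps^{-2}$-smooth in the Frobenius norm. The function $\phi$ takes values in $[0,2r]$. It is $1$-strongly convex because $1-\sqrt{1-x^2}-x^2/2$ is even and convex. Also, $\Soft(M)$ maximizes $\inner MZ-\phi(Z)$.

Put $a_k=k\eps^2/4$ and $A_k=a_1+\dots+a_k$. Starting from $Z_0=S_0=M_0=0$, compute
\begin{align*}
Y_k&=(A_{k-1}Z_{k-1}+a_kS_{k-1})/A_k,& M_k&=M_{k-1}+a_k\nabla g(Y_k),\\
S_k&=\Soft(M_k),& Z_k&=(A_{k-1}Z_{k-1}+a_kS_k)/A_k .
\end{align*}
Let $g_i$ be the linearization of $g$ at $Y_i$. The function $\Psi_k=\sum_{i\le k}a_ig_i-\phi$ is maximized at $S_k$. By induction, $\Psi_k(S_k)\le A_kg(Z_k)$. Indeed,
\begin{align*}
\Psi_k(S_k)&\le A_{k-1}g(Z_{k-1})-\tfrac12\|S_k-S_{k-1}\|_F^2+a_kg_k(S_k)\\
&\le A_k\Bigl(g_k(Z_k)-\frac{A_k}{2a_k^2}\|Z_k-Y_k\|_F^2\Bigr)\le A_kg(Z_k),
\end{align*}
since $A_k/a_k^2\ge2\eps^{-2}$. Evaluating $\Psi_k$ at a maximizer of~\eqref{eqn:lmo} gives $g(Z_k)\ge h_{\Cor_{r,r}}(G)-2r/A_k$. For $k=\lceil4\eps^{-3/2}\rceil$, the last term is at most $\eps r$.

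To round, let $D$ be the lower right block of $Z_k$, and put
\[
Q=(I+\eps^{-2}D^\top D)^{-1}=I-\Soft(D/\eps)^\top\Soft(D/\eps),\qquad Z'=Z_k\diag(I,Q).
\]
Then $Z'$ is a contraction. Since $\tr(I-Q)\le\eps^{-2}\|D\|_F^2$, we have $\inner G{Z'}\ge g(Z_k)$. The lower right block $DQ$ of $Z'$ has spectral norm at most $\eps/2$. Set this block to zero and divide by $1+\eps/2$. The result is a contraction in $\Cor_{r,r}$, and these two operations lose at most $\eps r/2$ and $\eps r$. The total error is at most $5\eps r/2$.

Replacing $\eps$ by $2\eps/5$ gives an $\eps$-optimal solution in $O(\eps^{-3/2})$ steps. All norms and Lipschitz constants of individual steps are polynomial in $1/\eps$, so $b=O(\log(1/\eps))$ suffices. \qed

\end{document}
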